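# Exact Policy Optimization for General-Utility Markov Decision Processes in the Single-Trial Regime Is EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Santos, Sardinha and Melo proved that it is NP-hard to decide whether a discounted general-utility Markov decision process (GUMDP) has a policy whose truncated single-trial objective meets a given threshold. In this work, we determine the complexity of this problem. First, we show that it is EXPSPACE-complete for convex quadratic objectives when the horizon is written in binary. For every rational discount factor, hardness holds for one fixed GUMDP, with the horizon as the only input. Second, we show that if the inverse of the discount factor is an integer, the untruncated problem with a quadratic objective reduces exactly to a finite MDP and is EXPTIME-complete. Third, we show that this reduction cannot extend beyond degree two: for convex cubic objectives, the untruncated problem is undecidable for every rational discount factor.

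## 1 Introduction

General-utility Markov decision processes (GUMDPs) replace the linear cost of a Markov decision process (MDP) by a function of the state-action occupancy. They cover tasks such as exploration and imitation (Hazan et al., 2019; Zahavy et al., 2021). In the single-trial regime, this function is applied to the occupancy of one trajectory. Optimal policies then depend on the history, and finding them is NP-hard in the undiscounted finite-horizon setting (Mutti et al., 2022; 2023). Santos et al. (2025) studied the discounted setting. They truncate trajectories at a horizon $H$ and plan in an "occupancy MDP" whose state contains the running occupancy. Their Theorem 3 shows, by reduction from subset sum, that the threshold problem for the truncated objective is NP-hard for convex quadratic objectives.

However, the known lower bounds do not match the exponential space used by backward induction when $H$ is written in binary. Quantified subset sum (Travers, 2006) gives PSPACE-hardness, as observed for related objectives by Haase & Kiefer (2015) and Bertrand et al. (2026). For linear costs and a binary horizon, Balaji et al. (2019) proved that recognizing an optimal first action is EXPTIME-complete. Without truncation, Bertrand et al. (2026) optimize piecewise-constant utilities of a scalar return exactly when the inverse discount factor is an integer. Their algorithm for Lipschitz utilities is approximate.

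Our contributions are threefold. First, we strengthen the NP-hardness theorem of Santos et al. (2025) to EXPSPACE-completeness, for the same class of objectives and even for a single fixed GUMDP (Theorem 1). Second, for quadratic objectives and an integer inverse discount factor, we compress the running occupancy into a finite statistic and solve the infinite-horizon problem exactly (Theorem 2). Third, we prove that no exact algorithm exists for convex cubic objectives (Theorem 3).

We build on several earlier ideas. Balaji et al. (2019) use value iteration as a model of computation. They simulate subtraction with a common offset, a technique they attribute to Allender et al. Our reduction applies this approach to a word written by the agent, and makes the offset vanish in expectation under every policy. Encoding the input in the size of a fixed system follows Gottesman & Irani (2009). Theorem 2 combines the gap values of Boker & Henzinger (2014), potential-based shaping (Ng et al., 1999), and a saturation argument in the spirit of Piribauer et al. (2022).

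## 2 Background

### 2.1 GUMDPs in the single-trial regime

A GUMDP consists of finite sets $\mathcal S$ and $\mathcal A$, transition probabilities $P^a(s,s')$, an initial distribution $p_0$, a discount factor $\gamma\in(0,1)$, and an objective $f:\Delta(\mathcal S\times\mathcal A)\to\mathbb R$. Let $e_{s,a}$ be the unit vector of the pair $(s,a)$. For $H\in\mathbb N\cup\{\infty\}$, define

$$
o_H=\sum_{t<H}\gamma^t e_{s_t,a_t},\qquad
F_{1,H}(\pi)=\mathbb E_\pi\left[f\left(\frac{1-\gamma}{1-\gamma^H}\,o_H\right)\right],\qquad F_1=F_{1,\infty}.
$$

Let $\Pi^{\rm D}_{\rm NM}$ be the class of deterministic history-dependent policies. For continuous $f$, this class contains a policy that is optimal among all randomized history-dependent policies. For finite $H$, this follows by backward induction on histories. For $H=\infty$, it follows because $\Pi^{\rm D}_{\rm NM}$ is compact in the product topology and $F_{1,H}\to F_1$ uniformly over all policies. From now on, policies are deterministic.

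### 2.2 Decision problems

The *truncated threshold problem* asks whether some $\pi\in\Pi^{\rm D}_{\rm NM}$ satisfies $F_{1,H}(\pi)\le\lambda$. The *untruncated threshold problem* asks the same for $F_1$. The objective is a polynomial of fixed degree, given by its coefficients. All numbers, including $H$, are rational and written in binary. Convex means convex on the simplex.

We use two results of Chandra et al. (1981): alternating polynomial space equals EXPTIME, and alternating exponential time equals EXPSPACE.

## 3 Policy Optimization with the Truncated Objective

In this section, we state our main result and its consequences for planning.

### 3.1 Hardness result for a fixed GUMDP

**Theorem 1 (EXPSPACE-completeness in the single-trial regime).** *The truncated threshold problem is in EXPSPACE. Moreover, for every rational $\gamma\in(0,1)$, there is a GUMDP with discount factor $\gamma$ and a convex quadratic objective of Hessian rank at most four for which the following problem is EXPSPACE-hard: given $H$, decide whether some $\pi\in\Pi^{\rm D}_{\rm NM}$ satisfies $F_{1,H}(\pi)\le0$.*

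*Proof sketch.* (Complete proof in Appendix B.) Until a random time $T$, the agent writes the computation table of an alternating machine, and chance supplies the universal moves. Each symbol is stored as one digit of a discounted sum $X$. The digit is random, with mean zero and variance one whatever the symbol. Thus $X$ determines the table, while $\mathbb E[X^2]$ does not depend on the policy.

The cross terms of the objective create a terminal reward that is affine in $X$. Value iteration over the remaining $R=H-1-T$ steps moves two heads along the digits of $X$, one row apart, and checks position $R$ of the table. The optimal reward is a penalty for an error at that position, plus terms of mean zero. Hence the optimal objective is zero exactly when the agent can always write a correct table that does not reject. ∎

### 3.2 Consequences for planning

By the space hierarchy theorem, the problem lies outside PSPACE, and hence outside NP, unconditionally. The result also has content if running time is measured in terms of $H$ itself: unless EXPTIME = EXPSPACE, no algorithm solves this one GUMDP in time polynomial in $H$.

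**Remark 1 (Discounting and non-linearity both matter).** A fixed GUMDP with a linear objective is solved by value iteration in time polynomial in $H$. A fixed undiscounted GUMDP with a polynomial objective is also solved in such time, since it has polynomially many vectors of visit counts.

The construction also limits how far the running occupancy can be compressed (proof in Appendix B.5).

**Proposition 1 (Memory grows linearly with the horizon).** *In the GUMDP of Theorem 1, for infinitely many $H$, every optimal policy for $F_{1,H}$ needs $\Omega(H)$ bits of memory, even if it is told the timestep.*

## 4 Policy Optimization without Truncation

In this section, we study $F_1$ directly.

### 4.1 Casting a quadratic GUMDP as a finite MDP

**Theorem 2 (Exact solution for quadratic objectives).** *Let $\gamma=1/b$ for an integer $b\ge2$, and let $f$ have degree at most two.*

1. *The value $\min_\pi F_1(\pi)$ is rational and is attained by a policy with polynomially many bits of memory. The value and the policy can be computed in exponential time.*
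2. *For each such $b$, the untruncated threshold problem is EXPTIME-complete. Hardness holds when $f$ is the square of a linear form.*

*Proof sketch.* (Complete proof in Appendix C.1.) The past affects the future only through a rescaled gradient, which is an integer vector. We regard it as a linear cost and replace it by its advantage function. Optimal policies never use a pair with a large advantage, so large entries can be lowered. Exponentially many vectors remain, and they index the states of an MDP with discount factor $\gamma^2$. ∎

**Remark 2 (Truncation can make exact optimization harder).** For $\gamma=1/2$, the GUMDP of Theorem 1 has a finite-memory optimal policy for $F_1$, while its truncations need unbounded memory. For convex quadratic objectives at this discount factor, truncation raises the complexity from EXPTIME-complete to EXPSPACE-complete.

### 4.2 Degree two is the limit

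**Theorem 3 (Undecidability for convex cubic objectives).** *For every rational $\gamma\in(0,1)$, the untruncated threshold problem for convex objectives of degree three is co-r.e.-complete.*

*Proof sketch.* (Complete proof in Appendix C.2.) Chance writes a candidate computation table with a random row length, and the agent predicts each cell from the preceding row. The predictions are all correct exactly when three discounted sums satisfy $Y=uX$. Since $u$ and $X$ do not depend on the policy, we may delete the quartic term of $(Y-uX)^2$ and add a multiple of $u^2+X^2$. The result is a convex cubic. ∎

## 5 Conclusion & Limitations

We showed that the truncated single-trial problem is EXPSPACE-complete, even for a fixed GUMDP with a convex quadratic objective. When $1/\gamma$ is an integer, we also showed that the untruncated problem is decidable for degree two and undecidable for degree three.

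There are three limitations: (i) the gap in Theorem 1 is exponentially small in $H$, so the theorem concerns exact optimization only; (ii) the hard objectives are constructed, and the lower bounds do not cover the entropy or imitation objectives specifically; and (iii) we do not treat untruncated quadratic objectives when $1/\gamma$ is not an integer.

## References

- N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019.
- N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, M. Vardi. Categorizer automata for discounted-sum payoffs. arXiv:2608.26763, 2026.
- U. Boker, T. A. Henzinger. Exact and approximate determinization of discounted-sum automata. *Logical Methods in Computer Science*, 2014.
- A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *Journal of the ACM*, 1981.
- D. Gottesman, S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. *FOCS*, 2009.
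- C. Haase, S. Kiefer. The odds of staying on budget. *ICALP*, 2015.
- E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- M. Mutti, R. De Santi, M. Restelli. The importance of non-Markovianity in maximum state entropy exploration. *ICML*, 2022.
- M. Mutti, R. De Santi, P. De Bartolomeis, M. Restelli. Convex reinforcement learning in finite trials. *JMLR*, 2023.
- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- J. Piribauer, O. Sankur, C. Baier. The variance-penalized stochastic shortest path problem. *ICALP*, 2022.
- P. P. Santos, A. Sardinha, F. S. Melo. Solving general-utility Markov decision processes in the single-trial regime with online planning. arXiv:2505.15782, 2025.
- M. Sobel. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 1982.
- S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science*, 2006.
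- T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

## A Common constructions

**Lemma 1 (Changing the discount factor).** *Let $\eta=\gamma^K$. A GUMDP with discount factor $\eta$ and polynomial objective $f$ can be converted into one with discount factor $\gamma$ such that $\min F'_{1,KH}=\min F_{1,H}$ for all $H\in\mathbb N\cup\{\infty\}$. The new objective is $f$ composed with a linear map.*

*Proof.* Use the states $\mathcal S\times\mathbb Z_K$ and start in layer $0$. From $(s,0)$, action $a$ leads to $(s',1)$ with probability $P^a(s,s')$. From $(s,j)$ with $j\ne0$, every action leads to $(s,j+1)$.

Restrict the new occupancy at horizon $KH$ to layer $0$ and multiply it by $(1-\eta)/(1-\gamma)$. The result is the original occupancy at horizon $H$, and we apply $f$ to it. Actions outside layer $0$ have no effect, so the optimal values agree. ∎

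**Computation tables.** Let $M$ be a one-tape alternating machine that never moves left of its first cell and does not start in a halting state. Every configuration has two successors, possibly equal, and halted configurations repeat.

A *cell* is a tape symbol, a tape symbol together with a state, or the separator $\#$. A *letter* is a triple $w=(c,\alpha,\beta)$ of a cell and two bits. We write a computation on $k$ tape cells as a word $w_1w_2\cdots$, where each row consists of $k$ cells and a separator. The successor of a row is selected by the bit $\alpha$ at the head position if the state is existential, and by $\beta$ if it is universal. A head that steps onto a separator disappears.

Put $w_{-1}=w_0=(\#,0,0)$ and define the *window* $v_i=(w_{i-2},w_{i-1},w_i)$. The middle letter of $v_{i-k}$ lies directly above position $i$. Hence there is a map $\Lambda_M$, independent of $k$, such that a table with a given first row is correct exactly when

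$$
c_i=\Lambda_M(v_{i-k})\qquad\text{for all } i>k. \tag{1}
$$

## B Supplementary materials for Sec. 3

### B.1 A game whose only input is its width

Consider a finite set $\Gamma$ of cells that contains $\#$ and an *alarm* cell $\bot$, together with maps $\Lambda_0$ and $\Lambda$. They define a game $G_k$ for each $k\ge1$. At stage $i=1,2,\dots$, Eve picks a bit $\alpha_i$ and then Adam picks a bit $\beta_i$. The letter $w_i=(c_i,\alpha_i,\beta_i)$ is completed by

$$
c_i=\Lambda_0(c_{i-1},\beta_i)\quad(i\le k),\qquad c_i=\Lambda(c_{i-1},v_{i-k})\quad(i>k). \tag{2}
$$

Eve wins if the alarm never appears.

**Lemma 2.** *There are $\Gamma,\Lambda_0,\Lambda$ such that: (i) in $G_k$, the alarm can appear only at position $k(k+1)$; and (ii) it is EXPSPACE-hard to decide, given $k\ge2$ in binary, whether Eve has a winning strategy in $G_k$.*

*Proof.* Fix an EXPSPACE-complete language $L$. For $x\in\{0,1\}^m$, let $k(x)$ be the integer whose binary digits, least significant first, are

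$$1x_1\,1x_2\cdots1x_m\,0^{p(m)}\,1.$$

Let $M$ be an alternating machine that decodes $x$ from this prefix of its tape, treats the rest as blank, and decides $L$ in exponential time. Its running time does not depend on $p$. We can therefore choose the polynomial $p\ge1$ so that $M$ halts within $k(x)-1$ steps. We take the initial state to be existential, so that $\beta_1$ is not used as a move.

Number the rows from $0$. In row $0$, Adam's bits define $z=\sum_{i\le k}\beta_i2^{i-1}$. Row $r$ has three tracks:

1. the configuration of $M$ after $r$ steps, starting from the tape $\beta_1\cdots\beta_k$;
2. the counter $(z-r)\bmod 2^k$, least significant bit first;
3. a marker in column $r+1$, which is absent when $r\ge k$.

Each cell also stores the borrow of the decrement and two flags. The first flag says that the counter digits so far in this row are $10\cdots0$. The second says that a rejecting state has occurred so far in this row. All this information is determined by the previous cell together with Adam's bit or the window above, as (2) requires.

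The cell below a separator is a separator. It is $\bot$ if the previous cell carries the marker and both flags, and $\#$ otherwise.

The marker is in column $k$ only in row $k-1$, which proves (i). In that row the counter equals $1$ exactly when $z=k$. Thus the alarm appears exactly when $z=k$ and $M$ has rejected within $k-1$ steps.

Let $k=k(x)$. If $x\in L$, Eve wins by following an accepting strategy for the tape with $z=k$. Otherwise, Adam wins by writing $z=k$ and following a rejecting strategy. ∎

### B.2 The fixed GUMDP

**Modes.** The process has modes $\mu_1,\mu_2,\dots$, drawn independently of everything else, in the order

$$\textsf{first}\to\textsf{later}\to\textsf{last}\to\textsf{end}\to\textsf{read}.$$

It starts with $\mu_1=\textsf{first}$. The modes $\textsf{first}$ and $\textsf{later}$ advance with probability $1/2$ at each step, $\textsf{last}$ and $\textsf{end}$ always advance, and $\textsf{read}$ is absorbing. Let $k$ be the final time in mode $\textsf{first}$, and let $T$ be the time in mode $\textsf{end}$. Every pair with $k\ge1$ and $T\ge k+3$ has positive probability.

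**Digits.** A *symbol* is a pair $(\mu,v)$ of a mode other than $\textsf{read}$ and a window over $\Gamma$. Number the symbols $1,\dots,J$. Symbol $j$ is encoded by the random digit

$$
\delta=\begin{cases}j&\text{with probability }1/(1+j^2),\\-1/j&\text{with probability }j^2/(1+j^2).\end{cases}
$$

For every $j$, we have $\mathbb E[\delta]=0$ and $\mathbb E[\delta^2]=1$. The digit determines the symbol. The set $\mathcal D$ of all digits lies in $[-J,J]$, and distinct digits are at least $J^{-2}$ apart.

Choose $K$ with $\eta=\gamma^K\le1/(8J^3)$ and put $\tau=\eta/(32J^5)$. We build the GUMDP with discount factor $\eta$ and apply Lemma 1 at the end.

**Head movements.** Let $y=(y_1,y_2)\in\mathcal D^2$. Let $\mu$ be the mode encoded by $y_1$, and let $c^-,c$ be the last two cells of its window. Let $v'$ be the window encoded by $y_2$. Set $g(y)=1$ if

- $\mu\in\{\textsf{later},\textsf{last}\}$ and $c\ne\Lambda(c^-,v')$, or
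- $\mu=\textsf{last}$ and $c=\bot$.

Otherwise set $g(y)=0$. Define the affine map $A_y:\mathbb R^3\to\mathbb R^3$ by

$$
A_yx=\begin{cases}
\big((x_1-y_1)/\eta,\ x_2,\ g(y)\big)&\mu=\textsf{first},\\
\big((x_1-y_1)/\eta,\ (x_2-y_2)/\eta,\ g(y)\big)&\mu\in\{\textsf{later},\textsf{last}\},\\
\big(x_1,\ x_2,\ g(y)\big)&\mu=\textsf{end}.
\end{cases}
$$

**Probes.** A *probe* is a triple $q=(h,\sigma,\rho)\in\{1,2,3\}\times\{\pm1\}^2$. It represents the function $\ell_q(x)=\sigma x_h+\rho$. Define

$$
\varphi_{q,y}(x)=\sum_{j=1}^2\big(2y_jx_j-y_j^2-1\big)+\tau\,\ell_q(A_yx).
$$

This is an affine function of $(x_1,x_2)$. Fix a rational $\theta>0$ so small that, for all $q$ and $y$, the coefficients in $\theta\varphi_{q,y}(x)=u_0+u_1x_1+u_2x_2$ lie in $[-1/2,1/2]$.

The *probe kernel* at $(q,y)$ draws $h'$ uniformly from $\{1,2\}$, then a sign $\sigma'$ with mean $2u_{h'}$, and a sign $\rho'$ with mean $u_0$. The new probe $q'=(h',\sigma',\rho')$ satisfies

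$$
\mathbb E[\ell_{q'}(x)]=\theta\,\varphi_{q,y}(x)\qquad\text{for all }x\in\mathbb R^3. \tag{3}
$$

**Dynamics.** An action is a triple $(c,\alpha,y)\in\Gamma\times\{0,1\}\times\mathcal D^2$. There is a start state that is never revisited, and we put $\sigma_0=\rho_0=0$. For $t\ge1$, the state is

$$s_t=(\mu_t,v_t,\delta_t,q_t,\xi_t,\sigma_{t-1},\rho_{t-1}),$$

where $q_t=(h_t,\sigma_t,\rho_t)$ and $\xi_t$ is a fresh fair sign. After action $(c,\alpha,y)$ at time $t-1$, the mode $\mu_t$ is drawn, and the other components are generated as follows.

- *Writing phase, $t\le T$.* Draw a fair bit $\beta_t$. Put $c_t=\Lambda_0(c_{t-1},\beta_t)$ if $\mu_t=\textsf{first}$, and $c_t=c$ otherwise. Shift $w_t=(c_t,\alpha,\beta_t)$ into the window, and draw the digit $\delta_t$ of $(\mu_t,v_t)$. Set $q_t=(3,-1,\rho_t)$ with a fresh fair sign $\rho_t$.
- *Reading phase, $t>T$.* Keep the window, put $\delta_t=0$, and draw $q_t$ from the probe kernel at $(q_{t-1},y)$.

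**Objective.** We define linear forms on $\mathbb R^{\mathcal S\times\mathcal A}$ by giving a coefficient for each state, the same for all actions. The form $U$ has coefficient $1$ at the start state and $0$ elsewhere. The other forms have coefficient $0$ at the start state, and the following coefficients at $s_t$.

| $X$ | $Z$ | $Z'$ | $N$ | $N'$ |
|---|---|---|---|---|
| $\delta_t/\eta$ | $\sigma_t-\sigma_{t-1}/\eta$ | $\rho_t-\rho_{t-1}/\eta$ | $\xi_t/\eta$ | $\mathbf 1(\mu_t=\textsf{read})\,\xi_t/\eta$ |

Let

$$
G=(X-Z)^2+(U-Z')^2+(N')^2+(1+\eta^2)N^2,\qquad f=G-\frac{3(2U-1+\eta)}{1+\eta}.
$$

The objective $f$ is convex and quadratic, with Hessian rank at most four. The whole construction depends only on $\gamma$.

### B.3 The optimal value

Fix $H\ge2$ and let $\kappa=(1-\eta)/(1-\eta^H)$. Below, the linear forms are evaluated at $o_H$. In particular, $X=\sum_{t=1}^{H-1}\eta^{t-1}\delta_t$.

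We use the following fact repeatedly. The modes are independent of the other draws. Hence, under any policy and conditionally on $(k,T)$, each $\delta_t$ with $t\le T$ has mean $0$ and second moment $1$ given the history before time $t$.

**Lemma 3 (The objective is a terminal reward).** *For every policy,*

$$F_{1,H}(\pi)=-2\kappa^2\eta^{H-1}\,\mathbb E_\pi[\sigma_{H-1}X+\rho_{H-1}].$$

*Proof.* We have $U=1$. The sums defining $Z$ and $Z'$ telescope, so $Z=\eta^{H-1}\sigma_{H-1}$ and $Z'=\eta^{H-1}\rho_{H-1}$.

Let $m_H=\sum_{t=1}^{H-1}\eta^{2t-2}$. Each time $1\le t<H$ contributes to exactly one of $X$ and $N'$. Orthogonality of martingale increments gives $\mathbb E[X^2+(N')^2]=\mathbb E[N^2]=m_H$. Therefore

$$
\mathbb E[G(o_H)]+2\eta^{H-1}\mathbb E[\sigma_{H-1}X+\rho_{H-1}]
=1+2\eta^{2H-2}+(2+\eta^2)m_H=3\,\frac{1-\eta^{2H}}{1-\eta^2}.
$$

Finally, $G(\kappa o_H)=\kappa^2G(o_H)$, $U(\kappa o_H)=\kappa$, and

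$$
\kappa^2\,\frac{1-\eta^{2H}}{1-\eta^2}=\frac{(1-\eta)(1+\eta^H)}{(1+\eta)(1-\eta^H)}=\frac{2\kappa-1+\eta}{1+\eta}.
$$

So the affine part of $f$ cancels the constant term. ∎

Call position $i$ *bad* if $k<i<T$ and $c_i\ne\Lambda(c_{i-1},v_{i-k})$, or if $i=T-1$ and $c_i=\bot$. No other integer is bad. For $1\le i\le T$ and $r\ge0$, define

$$
X_i=\sum_{l=i}^T\eta^{l-i}\delta_l,\qquad \zeta_i=2\delta_iX_i-\delta_i^2-1,\qquad
i_r=\min(r+1,T),\qquad j_r=\max(1,i_r-k).
$$

The indices $i_r$ and $j_r$ are the positions of the two heads. Put $\chi_0=X_1$, and $\chi_r=\mathbf 1(r\text{ is bad})$ for $r\ge1$. Let

$$x^r=(X_{i_r},X_{j_r},\chi_r),\qquad y^r=(\delta_{i_r},\delta_{j_r}).$$

We have $(X_i-\delta_i)/\eta=X_{i+1}$ for $i<T$, and $g(y^r)=\mathbf 1(i_r\text{ is bad})=\chi_{r+1}$. The three cases in the definition of $A_y$ then give

$$
A_{y^r}x^r=x^{r+1}. \tag{4}
$$

**Lemma 4 (Value iteration reads the digits).** *Fix a history up to time $T\le H-1$, so that $X=X_1$ is determined. Let $V_r(q)$ be the maximal expectation of $\sigma_{H-1}X+\rho_{H-1}$ from probe $q$ at time $H-1-r\ge T$. Then*

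$$
V_r(q)=\Phi_r+(\theta\tau)^r\ell_q(x^r),\qquad\text{where}\quad \Phi_r=\theta\sum_{l<r}(\theta\tau)^l(\zeta_{i_l}+\zeta_{j_l}).
$$

*When $r+1$ transitions remain, $y^r$ is the only optimal choice of $y$.*

*Proof.* The case $r=0$ holds because $x^0=(X,X,X)$. By induction and (3),

$$
V_{r+1}(q)=\max_y\mathbb E[V_r(q')]=\Phi_r+\theta(\theta\tau)^r\max_y\varphi_{q,y}(x^r).
$$

We claim that $y^r$ is the unique maximizer. The sum in $\varphi_{q,y}(x^r)$ equals

$$\sum_{j=1}^2\big((x^r_j)^2-1-(x^r_j-y_j)^2\big).$$

For $j=1,2$, we have $|x^r_j-y^r_j|\le J\eta/(1-\eta)\le1/(4J^2)$. Every other digit is therefore at distance at least $3/(4J^2)$ from $x^r_j$. Replacing $y^r$ by any other $y$ lowers the sum by at least $1/(2J^4)$.

On the other hand, $|x^r_j|\le2J$ for $j=1,2$, so every coordinate of $A_yx^r$ has absolute value at most $3J/\eta$. Thus $|\tau\ell_q(A_yx^r)|\le4J\tau/\eta=1/(8J^4)$, and changing $y$ raises this term by at most $1/(4J^4)$. This proves the claim.

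By (4), the maximum equals $\zeta_{i_r}+\zeta_{j_r}+\tau\ell_q(x^{r+1})$, which completes the induction. ∎

**Lemma 5.** *With $R=H-1-T$,*

$$
\min_\pi F_{1,H}(\pi)=2\kappa^2\eta^{H-1}\min_\pi\mathbb E_\pi\big[(\theta\tau)^R\,\mathbf 1(R\text{ is bad})\big].
$$

*Proof.* Fix the behavior of the policy before time $T$, let it continue optimally from time $T$, and condition on $(k,T)$.

If $R\le0$, the terminal reward is $\rho_{H-1}-X$, which has mean zero.

If $R\ge1$, Lemma 4 shows that the expected reward given the history up to time $T$ is $\Phi_R+(\theta\tau)^R(\rho_T-\chi_R)$. The sign $\rho_T$ has mean zero. The indices $i_l$ and $j_l$ depend only on $(k,T)$, and

$$
\mathbb E[\zeta_i\mid k,T]=\mathbb E[\delta_i^2-1\mid k,T]+2\sum_{l=i+1}^T\eta^{l-i}\,\mathbb E[\delta_i\delta_l\mid k,T]=0.
$$

Hence $\Phi_R$ has mean zero, and only $-(\theta\tau)^R\chi_R$ remains. Average over $(k,T)$, optimize over the behavior before time $T$, and apply Lemma 3. ∎

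### B.4 Proof of Theorem 1

**Membership.** Evaluate backward induction depth-first on the tree of histories, which has depth $H$. The leaf values have a common denominator whose length is polynomial in $H$ and the input size. Each level multiplies this denominator by a common denominator of the transition probabilities. The space used is thus polynomial in $H$ and the input size.

**Hardness.** Given $k^*\ge2$, put $n=k^*(k^*+1)$ and $H=2n+2$, so that $R=2n+1-T$. By Lemma 5, the optimal objective is at most zero exactly when some policy makes position $R$ bad with probability zero. We show that this happens exactly when Eve wins $G_{k^*}$.

Suppose Eve has a winning strategy. The agent chooses each bit $\alpha_i$ by applying this strategy to the earlier bits. It proposes the cell $c_i=\Lambda(c_{i-1},v_{i-k})$. If the mode at time $i-1$ is still $\textsf{first}$, it uses $k=i-1$ in this formula. That value is correct if the mode advances, and the proposed cell is ignored otherwise. The word written is therefore always a play of $G_k$.

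Position $R$ can then be bad only if $R=T-1$ and $c_R=\bot$. The first condition gives $R=n$. By Lemma 2(i), the second gives $k=k^*$. This contradicts the fact that Eve's strategy wins $G_{k^*}$.

Suppose instead that Eve has no winning strategy. The game is decided after $n$ stages, so Adam has one. Fix any policy. Consider a history of positive probability up to time $n-1$ in which $k=k^*$, the mode at time $n-1$ is $\textsf{later}$, and the bits $\beta_i$ follow Adam's strategy. There are two cases.

- Some $c_i$ with $k^*<i\le n-1$ violates (2). With positive probability, the modes continue so that $T=2n+1-i\ge n+2$. Then $R=i$, and this position is bad.
- No such cell violates (2). With positive probability, $\mu_n=\textsf{last}$, so $T=n+1$ and $R=n$. Either $c_n$ violates (2), or $c_n=\bot$ because Adam wins. In both cases, position $R$ is bad.

Lemma 1 transfers the construction to discount factor $\gamma$ and horizon $KH$, and preserves convexity and the rank bound. The map $k^*\mapsto KH$ is computable in polynomial time, so Lemma 2(ii) completes the proof. ∎

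### B.5 Proof of Proposition 1

Let $H\ge8$ be even. Fix an optimal policy and consider its histories of positive probability with $T=H/2$, so that $R=T-1$. Every digit can take either sign. Hence at least $2^{T-1}$ sequences $(\delta_1,\dots,\delta_{T-1})$ occur.

By Lemma 4, the next $R$ choices of $y_1$ must be $\delta_{T-1},\dots,\delta_1$ almost surely. Two different sequences therefore cannot lead to the same pair of memory state and GUMDP state at time $T$. The policy needs at least $2^{H/2-1}/|\mathcal S|$ memory states. After Lemma 1, the same argument applies at horizon $KH$. ∎

## C Supplementary materials for Sec. 4

### C.1 Proof of Theorem 2

Write $o=o_\infty$, so that $\|o\|_1\le2$. After dropping a constant and multiplying by a positive integer, we may assume that

$$f((1-\gamma)o)=c^\top o+o^\top Qo,$$

with $c$ integral and $Q$ integral and symmetric. Let $B=\max(1,\max_{i,j}|Q_{ij}|)$ and $C=25B$. For $g\in\mathbb R^{\mathcal S\times\mathcal A}$, define

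$$
\mathcal J(s,g,\pi)=\mathbb E_{s,\pi}[g^\top o+o^\top Qo],\qquad W(s,g)=\min_\pi\mathcal J(s,g,\pi).
$$

Suppose $\pi$ first plays $a$ and then continues from $s'$ with $\pi_{s'}$. Substituting $o=e_{s,a}+\gamma o'$ gives

$$
\mathcal J(s,g,\pi)=g(s,a)+e_{s,a}^\top Qe_{s,a}+\gamma^2\sum_{s'}P^a(s,s')\,\mathcal J(s',g^+,\pi_{s'}),\qquad g^+=b(g+2Qe_{s,a}). \tag{5}
$$

For $V\in\mathbb R^{\mathcal S}$, let $(\nabla V)(s,a)=V(s)-\gamma\sum_{s'}P^a(s,s')V(s')$. By telescoping, every policy satisfies

$$
\mathbb E_{s,\pi}[(\nabla V)^\top o]=V(s). \tag{6}
$$

Let $V_g$ be the optimal value function of the ordinary discounted MDP with cost $g$. The *advantage* $\bar g=g-\nabla V_g$ is nonnegative and has a zero entry at every state. Any vector with these two properties is its own advantage. By (6), adding $\nabla V$ to $g$ does not change $\bar g$.

Define $[g]$ from $\bar g$ by lowering each entry that is at least $C$, by an integer, into $[C,C+1)$.

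**Lemma 6.** *From every state $s$, the vectors $g$ and $[g]$ have the same optimal policies, and $W(s,g)=V_g(s)+W(s,[g])$.*

*Proof.* By (6), $\mathcal J(s,g,\pi)=V_g(s)+\mathcal J(s,\bar g,\pi)$. The vectors $\bar g$ and $[g]$ differ only at pairs where both are at least $C$. It therefore suffices to show that, for $u\in\{\bar g,[g]\}$, optimal policies almost surely avoid the pairs with $u(s,a)\ge C$.

After a history of length $t$, write $o=o_t+\gamma^to'$. Up to a term determined by the history, the cost is

$$\gamma^t\big(u^\top o'+2o_t^\top Qo'+\gamma^t\,o'^\top Qo'\big).$$

The last two terms in parentheses have total absolute value at most $8B+4B$. Playing a pair with $u(s,a)\ge C$ at time $t$ makes the expression in parentheses at least $13B$. Playing only pairs with $u(s,a)=0$ from time $t$ onward makes it at most $12B$. So a policy that plays such a costly pair with positive probability can be strictly improved. ∎

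Let $\mathcal U$ be the set of advantages of integer vectors that lie in $[0,C+1)^{\mathcal S\times\mathcal A}$. Let $m$ be a common denominator of the transition probabilities.

**Lemma 7.** *We have $[c]\in\mathcal U$, and $[u^+]\in\mathcal U$ for every $u\in\mathcal U$ and every pair $(s,a)$. Moreover,*

$$\log|\mathcal U|=O\big(|\mathcal S||\mathcal A|\,(|\mathcal S|\log(bm)+\log B)\big).$$

*Proof.* The set $\mathbb Z^{\mathcal S\times\mathcal A}+\nabla\mathbb R^{\mathcal S}$ contains $c$ and $\mathcal U$. It is closed under $g\mapsto[g]$. Since $b$ is an integer, it is also closed under $g\mapsto g^+$. For $g$ in this set, $[g]$ is its own advantage, and hence is the advantage of an integer vector. This proves the first statement.

For the count, let $g$ be integral and let $\pi$ be a stationary deterministic optimal policy for the linear cost $g$. The matrix $bm(I-\gamma P_\pi)$ is integral and invertible, and its rows have $\ell_1$-norm at most $2bm$. Its determinant thus has absolute value $D\le(2bm)^{|\mathcal S|}$.

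By Cramer's rule, the entries of $V_g$ lie in $(bm/D)\mathbb Z$, so those of $\bar g$ lie in $D^{-1}\mathbb Z$. Each value of $D$ accounts for at most $((C+1)D)^{|\mathcal S||\mathcal A|}$ elements of $\mathcal U$. Summing over $D$ gives the bound. ∎

**Proof of part 1.** Define an MDP on $\mathcal S\times\mathcal U$ with discount factor $\gamma^2$. From $(s,u)$, action $a$ leads to $(s',[u^+])$ with probability $P^a(s,s')$, at cost

$$
u(s,a)+e_{s,a}^\top Qe_{s,a}+\gamma^2\sum_{s'}P^a(s,s')V_{u^+}(s').
$$

By (5) and Lemma 6, $W$ satisfies the Bellman equation of this MDP, and is therefore its optimal value function. By Lemma 7, the part reachable from $\mathcal S\times\{[c]\}$ can be built and solved by linear programming in exponential time. The optimal value of the rescaled GUMDP is the rational number

$$\sum_sp_0(s)\big(V_c(s)+W(s,[c])\big).$$

An optimal stationary policy of the finite MDP defines, for each $u$, a policy $\pi^u$ of the GUMDP with memory set $\mathcal U$ and initial memory $u$. We claim that, for all $t$ and $(s,u)$, some policy attaining $W(s,u)$ agrees with $\pi^u$ for the first $t$ steps.

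The claim is trivial for $t=0$. For the induction step, play the first action of $\pi^u$. From each $s'$, continue with a policy that attains $W(s',[u^+])$ and agrees with $\pi^{[u^+]}$ for $t$ steps. By Lemma 6, this continuation also attains $W(s',u^+)$. By (5), the combined policy attains $W(s,u)$.

Letting $t\to\infty$ shows that $\pi^u$ attains $W(s,u)$. By Lemma 6, $\pi^{[c]}$ is optimal for the GUMDP.

**Proof of part 2.** Membership follows from part 1. For hardness, fix an alternating polynomial-space machine $M$ that decides an EXPTIME-complete language and halts on every branch. Given an input, let $k$ be its space bound.

The GUMDP generates a word as in Appendix A, with letter $w_t$ produced on entering time $t$. Its state stores $\min(t,k+1)$ and the window $v_t$. The first $k$ cells are the initial configuration. The agent chooses each later cell from the non-rejecting cells. It also chooses the bits $\alpha_i$, while the bits $\beta_i$ are fair coins.

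Identify the cells with $1,\dots,J$, and use a discount factor $\eta=\gamma^K\le1/(2J)$. The sums $X=\sum_{i\ge1}\eta^i\Lambda_M(v_i)$ and $Y=\sum_{i>k}\eta^ic_i$ are linear forms in the occupancy, and

$$
Y-\eta^kX=\sum_{i>k}\eta^i\big(c_i-\Lambda_M(v_{i-k})\big). \tag{7}
$$

Since $(J-1)\eta/(1-\eta)<1$, the first nonzero term of this series dominates the rest. So the series vanishes only if every term vanishes.

Take $f=(Y-\eta^kX)^2$, whose coefficients have polynomial length. A policy satisfies $F_1(\pi)\le0$ exactly when it obeys (1) on every finite history of positive probability. Rejecting cells are unavailable, so such a policy exists exactly when $M$ accepts. Lemma 1 completes the reduction. ∎

### C.2 Proof of Theorem 3

**Membership.** The truncated and untruncated occupancies are at $\ell_1$-distance at most $2\gamma^H$, and $f$ has a computable Lipschitz constant on the simplex. Thus $\min_\pi F_1(\pi)$ can be computed to any accuracy. The instances with $\min_\pi F_1(\pi)>\lambda$ are therefore recursively enumerable.

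**Construction.** Let $M$ be a deterministic machine started on the blank tape. We use the tables of Appendix A without the bits. Identify the cells with $1,\dots,J$, and use a discount factor $\eta=\gamma^K\le1/(2J)$.

Chance writes one cell $c_i$ at each time $i\ge1$. It first writes the initial configuration on $k\ge1$ cells, ending this row with probability $1/2$ at each step. After that, it writes independent uniform cells forever.

The action at time $i-1$ is a prediction $\hat c_i$, which is stored in the state at time $i$ and ignored if $i\le k$. A flag records whether $\hat c_j=c_j$ for all $k<j<i$. While this holds, a prediction that contains a halting state is replaced by $\#$ before it is stored. The state also contains the window, and indicates whether $i\le k$, $i=k+1$ or $i>k+1$. Hence

$$
u=\eta^k,\qquad X=\sum_{i\ge1}\eta^i\Lambda_M(v_i),\qquad Y=\sum_{i>k}\eta^i\hat c_i
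$$

are linear forms in the occupancy. As in (7), $Y=uX$ holds exactly when $\hat c_i=\Lambda_M(v_{i-k})$ for all $i>k$.

Suppose $M$ does not halt. Let the agent always predict $\Lambda_M(v_{i-k})$, using $k=i-1$ while it has not yet seen the first row end. While the flag holds, the cells written so far form a prefix of the correct table of width $k$. The next prediction is then a cell of that table, so it is not halting. No prediction is replaced, and $Y=uX$ almost surely.

Suppose $M$ halts. For large $k$, the correct table has a first halting cell, at some position $i>k$. With positive probability, chance picks this $k$ and writes the correct cells up to position $i-1$. On this event, $Y=uX$ would require the flag to hold and $\hat c_i$ to be halting, which is impossible. So every policy has $\mathbb E[(Y-uX)^2]>0$.

**Objective.** Let $\psi(x,y,z)=x^2+y^2+z^2-2xyz$. On $[-1/2,1/2]^3$, its Hessian has positive diagonal and is diagonally dominant, so $\psi$ is convex there.

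Apply Lemma 1, after which $u$, $X$ and $Y$ are still linear forms in the occupancy. Choose a rational $\varepsilon>0$ such that $\varepsilon u$, $\varepsilon X$ and $\varepsilon^2Y$ lie in $[-1/2,1/2]$ on the whole simplex. Then $f=\psi(\varepsilon u,\varepsilon X,\varepsilon^2Y)$ is a convex cubic, and

$$
F_1(\pi)=\varepsilon^4\,\mathbb E_\pi[(Y-uX)^2]+\lambda,\qquad
\lambda=\mathbb E[\varepsilon^2u^2+\varepsilon^2X^2-\varepsilon^4u^2X^2].
$$

The quantities $u$ and $X$ are $\eta$-discounted sums along a finite Markov chain that the agent does not control. So $\lambda$ does not depend on the policy.

It remains to compute $\lambda$. Let $P$ be the transition matrix of this chain. As in Sobel (1982), conditioning on the first step shows that each mixed moment of total degree $j\ge1$, viewed as a vector over starting states, solves a linear system with the invertible matrix $I-\eta^jP$. The right-hand side involves only moments of lower degree. Thus $\lambda$ is a rational number computable from $M$.

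We conclude that some policy satisfies $F_1(\pi)\le\lambda$ exactly when $M$ does not halt. ∎
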